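\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\dW}{d_{\mathsf W}}
\newcommand{\tv}{d_{\mathsf{TV}}}
\newcommand{\mle}{\widehat{\bt}^{\mathsf{ML}}_n}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\triu}{triu}

\title{Slowest Convergence Rates of Three-Word Topic Models\\ Under Finite Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

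\begin{document}
\maketitle

\begin{abstract}
We determine how much finite identifiability guarantees in Latent Dirichlet Allocation with $K$ topics and three words per document. The largest finite class of equivalent interior parameters has $2^{\Theta(K^2)}$ members. At an interior parameter that is unique up to relabeling, the slowest possible rate from $n$ documents is $n^{-1/(2L)}$ with $L=2^{\Theta(K^2)}$, both for the maximum likelihood estimator and in the local minimax sense. The extremal examples have distinct topics and a vocabulary of size $O(K)$. In particular, the general $n^{-1/4}$ rate stated by \citet{wang} does not hold, and our bounds give its correct replacement for three-word documents.
\end{abstract}

\section{Introduction}

Latent Dirichlet Allocation (LDA) \citep{blei} describes a corpus by $K$ unknown topics $\bt=(\theta_1,\dots,\theta_K)$, each a probability vector on a vocabulary $[V]$. A document of $m$ words is produced by drawing weights $h$ from a known law $\nu_0$ on the simplex $\Delta^{K-1}$, and then drawing the words independently from $\sum_kh_k\theta_k$. We take $m=3$, the length used by spectral methods. The law of a document is then the tensor
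\begin{equation}
p_{\bt}=\mathbb E_{h\sim\nu_0}\Big[\Big(\sum_{k=1}^Kh_k\theta_k\Big)^{\otimes3}\Big],\qquad \bt\in\Theta:=(\Delta^{V-1})^K.
\end{equation}
We observe $n$ independent documents and measure error by
\[
\dW(\bt,\bt')=\min_\pi\sum_{k=1}^K\|\theta_k-\theta'_{\pi(k)}\|_1,
\]
where $\pi$ ranges over permutations of $[K]$.

Linearly independent topics can be estimated at rate $n^{-1/2}$ \citep{anand12,anand14}. To dispense with linear independence, \citet{wang} proposed \emph{finite identifiability}, which allows finitely many parameters to share a document law. That paper states that the maximum likelihood estimator (MLE) always approaches one of them at rate $n^{-1/4}$ or better.

We ask how large this finite set can be, and how slow the rate can really be. Both answers are exponential in $K^2$. There can be $2^{\Theta(K^2)}$ equivalent parameters, even when the Fisher information is nonsingular at all of them. And even when the parameter is unique, the number of documents needed for accuracy $\epsilon\to0$ can grow like $\epsilon^{-2L}$ with $L=2^{\Theta(K^2)}$.

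The upper bounds follow from general facts about polynomials in $K^2$ variables. Our contribution is that topic models attain them. Encoding each scalar equation by a few topics would give only $2^{O(K)}$, so we work with whole matrices. We first show that $O(d)$ topics can enforce any bounded number of equations between $d\times d$ matrices. We then show that a single matrix product can carry a chain of order $d^2$ successive squarings. This second step indexes a basis of the matrix algebra by $\mathbb Z[\varphi]$, where $\varphi$ is the golden ratio, and rests on the identity $\varphi^{-2}+\varphi^{-1}=1$.

\subsection{Related work}

The model, the conditions on $\nu_0$ and the notion of finite identifiability are those of \citet{wang}. Remark~\ref{rem:gap} locates the gap in the $n^{-1/4}$ claim. Later results that hold for arbitrary topics use longer documents. \citet{do} relate LDA to mixtures of product distributions and obtain identifiability from $2K-1$ words, along with contraction rates. \citet{nguyenho} treat unknown Dirichlet parameters and find minimax rates for $m\ge2K$. These guarantees do not cover all identifiable parameters at $m=3$.

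Slow rates are familiar in finite mixtures \citep{chen}. For strongly identifiable univariate kernels the minimax rate is $n^{-1/(4K-2)}$ \citep{hk}, so the reciprocal of the exponent is linear in $K$. \citet{honguyen} connect rates at singular parameters to systems of polynomial equations. On the counting side, \citet{hoos} survey and compute numbers of decompositions of generic complex tensors. The exact formula for unbalanced formats in their Theorem~2.1 gives at most $2^{O(K^{3/2})}$ for three-way tensors of rank $K$. We know of no earlier lower bound of order $2^{\Omega(K^2)}$ for either of our questions.

Several ideas come from elsewhere. Repeated squaring is the standard source of large \L{}ojasiewicz exponents; see \citet{kollar}. Scalar polynomial equations were encoded in tensor decompositions by \citet{shitov} and \citet{ss}. The link between moments of point sets and commuting symmetric matrices is used in cubature \citep{dst}. Two results suggested that matrices could hold about $d^2$ squarings. \citet{strassen} degenerates a matrix product to order $d^2$ scalar products, but only as a limit. \citet{pierre} shows that the shortest word common to a fixed context-free language and a $d$-state automaton has worst-case length $2^{\Theta(d^2/\log d)}$, which is a statement about matrix equations with nonnegative coefficients. We use neither theorem. Our construction is exact and loses no logarithm. It is written in the operator basis of \citet{schwinger}.

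\subsection{Limitations and future directions}

Our results are sharp up to the constant multiplying $K^2$, and the constructions need $K$ to be large. The examples are specially built and say nothing about typical corpora. Some of their word probabilities are small, and the equivalent parameters in Theorem~\ref{thm:count} lie close together. We do not determine the extremal growth for $m\ge4$, or for vocabularies much smaller than $K$.

\subsection{Additional notations}

We write $a\lesssim b$ if $a\le Cb$, where $C$ may depend on $K,V,\nu_0$ and the example at hand, but not on $n$ or on the points being compared. We write $a\asymp b$ for bounds in both directions. Unspecified norms are Euclidean. For a symmetric matrix $S$ we put $S[u]=u^\top Su$. For $K$-tuples of vectors, let
\[
S_j(\by)=\sum_{k=1}^Ky_k^{\otimes j},\qquad D(\by,\by')=\sum_{j=1}^3\|S_j(\by)-S_j(\by')\|.
\]
Thus $|\sum_kP(y_k)-\sum_kP(y'_k)|\lesssim D(\by,\by')$ for each fixed polynomial $P$ of degree at most three. We call this \emph{testing with $P$}.

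\section{Main results}

\subsection{Assumptions and finite identifiability}

\begin{definition}
Let $[\bt]=\{\bt'\in\Theta:p_{\bt'}=p_{\bt}\}$, and let $\mathcal N(\bt)$ be the number of its elements up to permutation of topics. We call $\bt$ \emph{finitely identifiable} if $\mathcal N(\bt)<\infty$, and \emph{identifiable} if $\mathcal N(\bt)=1$.
\end{definition}

We take $K\ge3$ and use two conditions.
\begin{enumerate}
\item[(A1)] Every member of $[\bt]$ has strictly positive entries.
\item[(A2)] The law $\nu_0$ is exchangeable, and both $c_2=\mathbb E[h_1^2-h_1h_2]$ and $c_3=\mathbb E[h_1^3-3h_1^2h_2+2h_1h_2h_3]$ are positive.
\end{enumerate}
Condition (A2) is that of \citet{wang} and is assumed throughout. It holds for every symmetric Dirichlet law. Condition (A1) extends the positivity assumption of that paper from $\bt$ to its whole class.

\begin{example}
Three words is the first length at which finite identifiability is useful. The law of two words depends only on $S_1(\bt)$ and $S_2(\bt)$. These are unchanged by $\theta_k\mapsto\sum_jQ_{kj}\theta_j$ when $Q$ is orthogonal and $Q\one=\one$. For $K\ge3$ this gives a continuum of equivalents of any positive parameter whose topics are not all equal.
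\end{example}

In the following theorems, $c>0$, $C$ and $K_0$ are absolute constants. The examples do not depend on $\nu_0$.

\begin{theorem}[Number of equivalent parameters]\label{thm:count}\leavevmode
\begin{enumerate}
\item For every $V$, a finitely identifiable $\bt$ satisfying (A1) has $\mathcal N(\bt)\le5^{K^2}$.
\item For every $K\ge K_0$ there are $V\le CK$ and a parameter $\bt$ with distinct topics, satisfying (A1), such that $2^{cK^2}\le\mathcal N(\bt)<\infty$. The Fisher information is nonsingular at every member of $[\bt]$.
\end{enumerate}
\end{theorem}

\subsection{Order of degeneracy}

\begin{definition}
The \emph{order of degeneracy} $\mathfrak q(\bt)$ is the infimum of those $q$ for which $\tv(p_{\bt},p_{\bt'})\gtrsim\dW(\bt,\bt')^q$ for all $\bt'\in\Theta$ near $\bt$.
\end{definition}

\begin{remark}\label{rem:gap}
\citet{wang} defines the order by examining each homogeneous term in the expansion of $p_{\bt'}-p_{\bt}$ separately, and finds that it is at most two. The vanishing of the criterion used there shows that a term is zero in \emph{some} direction. The proof of Lemma~5 there treats the term as zero in \emph{every} direction. In fact, terms of different degrees can cancel along a curve.
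\end{remark}

\begin{theorem}[Largest order of degeneracy]\label{thm:order}\leavevmode
\begin{enumerate}
\item For every $V$, a finitely identifiable $\bt$ satisfying (A1) has $\mathfrak q(\bt)\le5^{K^2}$.
\item For every $K\ge K_0$ there are $V\le CK$ and an identifiable $\bt$ with distinct topics, satisfying (A1), whose order is an integer $L\ge2^{cK^2}$.
\end{enumerate}
\end{theorem}

Both families of examples come from short computations with matrices.

\begin{definition}
A \emph{matrix program} of length $r$ and width $d$ is a list of at most $r$ real matrices, each with at most $d$ rows and columns. The first few form the input $X$. Each later one is
\[
AUB,\qquad U+U',\qquad UU',\qquad U^\top\qquad\text{or}\qquad\triu(U),
\]
where $U,U'$ occur earlier, $A,B$ are arbitrary constant matrices, and $\triu$ sets the entries below the diagonal to zero. A designated sublist is the output $E(X)$.
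\end{definition}

Note that $E(0)=0$. The first lemma gives two programs with extremal behavior. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers and $\varphi=(1+\sqrt5)/2$.

\begin{lemma}\label{lem:programs}
There is an absolute constant $r$ such that, for every odd $k\ge1$ and $w=F_{k+2}$, programs of length $r$ and width $O(w)$ compute maps $E_1,E_2$ with the following properties.
\begin{enumerate}
\item[(a)] Every neighborhood of $0$ contains an entire fiber of $E_1$ with exactly $2^{w(4w+1)}$ points. The derivative of $E_1$ is invertible at each of them.
\item[(b)] There are analytic coordinates $(s,e)$ centered at $0$, with $s\in\C$, in which $E_2=(e,\psi(s,e))$ and $\|\psi(s,0)\|\asymp|s|^L$ for an integer $L\ge\varphi^{w^2}$.
\end{enumerate}
\end{lemma}

The second lemma turns a program into a topic model. The input may have order $d^2$ entries, yet $O(d)$ topics suffice.

\begin{lemma}\label{lem:real}
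For each $r$ there is $C_r$ with the following property. Let $E$ be computed by a program of length $r$ and width $d$, let $K\ge C_rd$, and let $\rho>0$ be small enough. There are $V\le C_rK$ and a map $X\mapsto\bt(X)\in(\R^V)^K$ on $\{\|X\|<\rho\}$ such that $\bt(X)$ is a positive parameter with distinct topics for $X$ near $0$, and:
\begin{enumerate}
\item[(i)] $\dW(\bt(X),\bt(X'))\asymp\|X-X'\|$ and $D(\bt(X),\bt(X'))\lesssim\|E(X)-E(X')\|$.
\item[(ii)] If $\bt'\in\Theta$, and $\|X\|$ and $\delta=D(\bt',\bt(X))$ are small enough, then some $X'$ with $\|X'\|<\rho$ satisfies
\[
\dW(\bt',\bt(X'))+\|E(X')-E(X)\|\lesssim\delta.
\]
\end{enumerate}
\end{lemma}

In (ii), $\bt'$ ranges over all of $\Theta$, so no unintended equivalents can occur. The lemmas are proved in Sections~\ref{sec:programs} and~\ref{sec:real}.

\subsection{MLE and its convergence rate}

Let $\mle$ maximize the likelihood over $\Theta$. The next theorem and its proof also apply if the maximum is taken over a closed subset containing a neighborhood of $\bt$, for example when a lower bound $c_0$ on the entries is imposed.

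\begin{theorem}\label{thm:rate}\leavevmode
\begin{enumerate}
\item \emph{(Guaranteed rate).} If $\bt$ is finitely identifiable and satisfies (A1), then under $p_{\bt}$,
\[
\dW(\mle,[\bt])=O_{\mathbb P}\big(n^{-1/(2\cdot5^{K^2})}\big).
\]
\item \emph{(Exact rate in the example).} Let $\bt$ and $L\ge2^{cK^2}$ be as in Theorem~\ref{thm:order}(2). Then $\dW(\mle,\bt)=O_{\mathbb P}(n^{-1/(2L)})$ under $p_{\bt}$, and for some $b>0$,
\[
\liminf_{n\to\infty}\mathbb P_{\bt}\big(\dW(\mle,\bt)\ge b\,n^{-1/(2L)}\big)>0.
\]
\item \emph{(Local minimax rate).} For the same $\bt$, some $b'>0$ and all large $n$,
\[
\inf_{\widehat{\bt}}\ \sup_{\dW(\bt',\bt)\le b'n^{-1/(2L)}}\mathbb E_{\bt'}\,\dW(\widehat{\bt},[\bt'])\gtrsim n^{-1/(2L)}.
\]
\end{enumerate}
\end{theorem}

Part 2 concerns one fixed parameter. Part 3 shows that no estimator does better near it, even if it may approximate any equivalent of the truth.

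\section{Proofs}

We begin by replacing the document law with power sums, as in the moment method of \citet{anand14}.

\begin{lemma}\label{lem:moments}
On $\Theta$ we have $\tv(p_{\bt},p_{\bt'})\asymp D(\bt,\bt')$.
\end{lemma}
\begin{proof}
By exchangeability, the laws of the first one, two and three words are
\[
K^{-1}S_1,\qquad c_2S_2+a\,S_1^{\otimes2},\qquad c_3S_3+a'\,\mathrm{Sym}(S_1\otimes S_2)+a''S_1^{\otimes3},
\]
where $a,a',a''$ depend only on $\nu_0$. Since $c_2,c_3\neq0$, each of $p_{\bt}$ and $(S_1,S_2,S_3)$ is a polynomial function of the other. Polynomials are Lipschitz on bounded sets.
\end{proof}

\subsection{Proof of Theorems \ref{thm:count} and \ref{thm:order}}

\noindent\emph{Proof of upper bounds.} We use two published results. The common zero set in $\R^\ell$ of polynomials of degree at most $j$ has at most $j(2j-1)^{\ell-1}$ connected components \citep{milnor}. If a real polynomial $P$ of degree $j$ on $\R^\ell$ has an isolated zero at $y_0$, then $|P(y)|\gtrsim\|y-y_0\|^{(j-1)^\ell+1}$ near $y_0$ \citep{gwo}.

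Let $U$ be the linear span of the topics, so that $\dim U^K\le K^2$. Put $\mathcal Z=\{\by\in U^K:D(\by,\bt)=0\}$. Testing with the squared distance to $U$ shows that $[\bt]=\mathcal Z\cap\Theta$. Testing with $(\one^\top y-1)^2$ shows that all vectors in a member of $\mathcal Z$ sum to one. By (A1) and finiteness, each member of $[\bt]$ is therefore isolated in $\mathcal Z$. Hence $\mathcal N(\bt)\le3\cdot5^{K^2-1}$.

Let $\bt'\in\Theta$ be near $\widetilde{\bt}\in[\bt]$, and let $\by$ be its orthogonal projection on $U^K$. Both $\|\bt'-\by\|^2$ and $D(\by,\bt)$ are $\lesssim D(\bt',\bt)$. The second result, applied to the sextic $\sum_j\|S_j(\by)-S_j(\bt)\|^2$, gives $\|\by-\widetilde{\bt}\|^{5^{K^2}+1}\lesssim D(\by,\bt)^2$. It follows that
\begin{equation}\label{eq:global}
\dW(\bt',[\bt])^{5^{K^2}}\lesssim D(\bt',\bt).
\end{equation}
By compactness this holds on all of $\Theta$. Lemma~\ref{lem:moments} now gives $\mathfrak q(\bt)\le5^{K^2}$.

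\medskip
\noindent\emph{Proof of lower bounds.} Take the largest odd $k$ for which Lemma~\ref{lem:real} applies, with $K$ topics, to the programs of Lemma~\ref{lem:programs}. Successive values of $w$ differ by a factor of at most three, so $w$ is at least an absolute constant times $K$.

For Theorem~\ref{thm:count}, apply Lemma~\ref{lem:real} to $E_1$. Choose a fiber as in (a) sufficiently near $0$, pick $X$ in it, and set $\bt=\bt(X)$. By (i), the points of the fiber give equivalent positive parameters that are distinct up to permutation. By (ii) with $\delta=0$ there are no others. Thus (A1) holds and $\mathcal N(\bt)=2^{w(4w+1)}$.

If $\bt'$ is near $\bt$, the point $X'$ in (ii) is near $X$ by (i). Invertibility of the derivative gives $\|X'-X\|\lesssim\delta$, and so $\dW(\bt',\bt)\lesssim\tv(p_{\bt'},p_{\bt})$. The derivative of the document law is therefore injective, which means that the Fisher information is nonsingular. This applies to every $X$ in the fiber.

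For Theorem~\ref{thm:order}, apply Lemma~\ref{lem:real} to $E_2$. By (b) we may take $\rho$ so small that on $\{\|X\|<\rho\}$,
\begin{equation}\label{eq:size}
\|E_2(s,e)\|\asymp|s|^L+\|e\|.
\end{equation}
Set $\bt=\bt(0)$. By (ii), (\ref{eq:size}) and (i),
\begin{equation}\label{eq:inverse}
\dW(\bt',\bt)^L\lesssim D(\bt',\bt)\qquad(\bt'\in\Theta);
\end{equation}
when the right side is not small this is trivial. So $\bt$ is identifiable and $\mathfrak q(\bt)\le L$. Conversely, (i) gives $\dW(\bt(s,0),\bt)\asymp|s|$ and $D(\bt(s,0),\bt)\lesssim|s|^L$. Hence $\mathfrak q(\bt)=L\ge\varphi^{w^2}$.\qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let the data come from a positive parameter $\bt'$, and let $\widehat P$ be their empirical law. Then
\[
\mathrm{KL}(\widehat P\,\|\,p_{\mle})\le\mathrm{KL}(\widehat P\,\|\,p_{\bt'})\le\chi^2(\widehat P\,\|\,p_{\bt'}),
\]
and the last term has mean at most $V^3/n$. Pinsker's inequality and the triangle inequality give
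\begin{equation}\label{eq:density}
\mathbb E_{\bt'}\,\tv(p_{\mle},p_{\bt'})^2\le2V^3/n.
\end{equation}
Both $O_{\mathbb P}$ statements follow from (\ref{eq:global}), (\ref{eq:inverse}) and Lemma~\ref{lem:moments}.

For the lower bounds, let $\bt_n=\bt(s_n,0)$ with $s_n=(an^{-1/2})^{1/L}$. Suppose that
\begin{equation}\label{eq:close}
\tv(p_{\bt'},p_{\bt_n})\le2V^{3/2}n^{-1/2}.
\end{equation}
For large $n$, Lemma~\ref{lem:real}(ii) gives $(s',e')$ such that $\dW(\bt',\bt(s',e'))$ and $\|E_2(s',e')-E_2(s_n,0)\|$ are $O(n^{-1/2})$, with constants independent of $a$. In particular $\|e'\|=O(n^{-1/2})$. Fix $a$ large. Then (\ref{eq:size}) forces $|s'|^L\ge n^{-1/2}$. Since $L>1$, there is $b>0$ such that (\ref{eq:close}) implies
\[
\dW(\bt',\bt)\ge\epsilon_n:=b\,n^{-1/(2L)}.
\]

As $p_{\bt}$ is positive and $\tv(p_{\bt_n},p_{\bt})\lesssim n^{-1/2}$, we have $\chi^2(p_{\bt_n}\|p_{\bt})\lesssim1/n$. By Cauchy--Schwarz, every event $B$ satisfies
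\begin{equation}\label{eq:change}
\mathbb P_{\bt_n}(B)^2\le\big(1+\chi^2(p_{\bt_n}\|p_{\bt})\big)^n\,\mathbb P_{\bt}(B)\lesssim\mathbb P_{\bt}(B).
\end{equation}
By (\ref{eq:density}), the MLE satisfies (\ref{eq:close}) with $\mathbb P_{\bt_n}$-probability at least $1/2$. Part 2 follows from (\ref{eq:change}).

For part 3, note that $\dW(\bt_n,\bt)\lesssim\epsilon_n$ and that every member of $[\bt_n]$ satisfies (\ref{eq:close}). Given an estimator, let $B=\{\dW(\widehat{\bt},\bt)\ge\epsilon_n/2\}$. If $\mathbb P_{\bt_n}(B)\le1/2$, its risk at $\bt_n$ is at least $\epsilon_n/4$. Otherwise its risk at $\bt$ is $\gtrsim\epsilon_n$ by (\ref{eq:change}).\qed

\subsection{Proof of Lemma \ref{lem:programs}}\label{sec:programs}

We use complex matrices, each stored as two real ones. Call a map \emph{short} if a program of absolutely bounded length and width $O(w)$ computes it.

\medskip
\noindent\emph{A basis indexed by real numbers.} Let $d=10w+1$ and $\omega=e^{2\pi\mathrm i/d}$. Write elements of $\mathcal O=\mathbb Z[\varphi]\subset\R$ as $a=a_1+a_2\varphi$, and put $[a,b]=a_1b_2-a_2b_1$. Define $d\times d$ matrices by their action on the standard basis:
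\[
W(a)\mathbf e_j=\omega^{-a_2(2j+a_1)}\mathbf e_{j+a_1},\qquad j\in\mathbb Z/d.
\]
The matrix $W(a)$ depends only on $a$ modulo $d$ and is supported on the $a_1$-th cyclic diagonal. Since $d$ is odd, these $d^2$ matrices form a basis. We write $X=\sum_ax_aW(a)$. Direct multiplication gives
\[
W(a)W(b)=\omega^{[a,b]}W(a+b).
\]
We have $\varphi a=a_2+(a_1+a_2)\varphi$, so $[\varphi a,\varphi b]=[b,a]$. Hence the linear bijection $\alpha:W(a)\mapsto W(\varphi a)$ reverses products. Every automorphism of the complex matrix algebra is inner, so $\alpha(X)=UX^\top U^{-1}$ for a fixed $U$. Thus $\alpha$ and $\alpha^{-1}$ are short.

For an index set $B$, let $\Pi_B$ keep the coefficients $x_a$ with $a\in B$. Restricting $a_1$ to an interval keeps a cyclic band of entries. This is a signed sum of boundedly many triangular truncations with offsets, and an offset is obtained by padding with zeros. Conjugating by $\alpha$ restricts $a_2$ instead, since $(\varphi a)_1=a_2$. So $\Pi_B$ is short whenever $B$ is a box in the coordinates $(a_1,a_2)$.

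\medskip
\noindent\emph{The quadratic map.} Let $T=\{t\in\mathcal O:|t_1|\le2w,\ 0\le t_2<w\}$, so that $|T|=w(4w+1)$. Define the short map
\[
\Phi(X)=\Pi_T\,\alpha^{-2}\big(\Pi_TX\cdot\alpha(\Pi_TX)\big).
\]
For $a,b\in T$, the number
\[
\varphi^{-2}a+\varphi^{-1}b=(2a_1-a_2+b_2-b_1)+(a_2-a_1+b_1)\varphi
\]
has coordinates of size at most $8w$. It is therefore congruent modulo $d$ to some $t\in T$ only if it equals $t$. The coefficient of $W(t)$ in $\Phi(X)$ is thus
\[
\Phi_t(X)=\sum_{\substack{a,b\in T\\ \varphi^{-2}a+\varphi^{-1}b=t}}\omega^{[a,\varphi b]}x_ax_b\qquad(t\in T).
\]
Here $t$ is a strict convex combination of the real numbers $a$ and $b$. Consequently,
\begin{equation}\label{eq:top}
\text{if $x_a=0$ for all $a\in T$ with $a>t$, then }\Phi_t(X)=\omega^{[t,\varphi t]}x_t^2.
\end{equation}

\noindent\emph{Proof of (a).} Restrict $\Phi$ to $\C^T$, the span of the $W(t)$ with $t\in T$. By (\ref{eq:top}), its only zero there is $0$. Let $Y$ be a regular value of $\Phi:\C^T\to\C^T$. The $|T|$ quadratic equations $\Phi(X)=Y$ have no solutions at infinity, and all their solutions are simple. By B\'ezout's theorem there are exactly $2^{|T|}$. Set $E_1(X)=X-\Pi_TX+\Phi(X)$. For $\eta>0$, its fiber over $\eta^2Y$ consists of $\eta$ times these solutions, and its derivative is invertible at each.

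\medskip
\noindent\emph{Proof of (b).} We feed each $\Phi_t$ into an index slightly larger than $t$. Let $u=F_k$ and $v=F_{k+1}$, so that $u+v=w$. Since $k$ is odd,
\[
g:=\varphi^{-k}=-v+u\varphi,\qquad g':=\varphi^{-k-1}=w-v\varphi.
\]
Put $\tau(t)=t+g$ on the box $T'=\{t\in T:t_2<v\}$, and $\tau(t)=t+g'$ on the box $T''=T\setminus T'$. The second coordinate of $\tau(t)$ lies in $[u,w)$ in the first case and in $[0,u)$ in the second. So $\tau$ is injective, and $t<\tau(t)\le t+g$. The map
\[
\mathcal S(X)=\Pi_T\big((\Pi_{T'}X)W(g)+(\Pi_{T''}X)W(g')\big)
\]
is short. For $t\in T$ it sends $W(t)$ to a nonzero multiple of $W(\tau(t))$ if $\tau(t)\in T$, and to zero otherwise.

Define $s=x_0$ and $e=(\mathrm{id}-\Pi_{\{0\}})(X-\mathcal S\Phi(X))$. As $\Phi$ is quadratic, $(s,e)$ are holomorphic coordinates near $0$. On the curve $e=0$, each $x_t$ is a power series in $s$ without constant term, and it is zero for $t\notin T$. Let $t^*\ge0$ be the largest index in $T$ whose series is nonzero. Let $L$ be the order of vanishing of that series, and put $E_2=(e,\Pi_{\{t^*\}}X)$. It remains to bound $L$.

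First we show that $t^*\ge2w$. If $\tau(t^*)$ were in $T$, then (\ref{eq:top}) would make $x_{\tau(t^*)}$ a nonzero multiple of $x_{t^*}^2$, contrary to maximality. So $\tau(t^*)$ is positive, lies outside $T$, and has second coordinate in $[0,w)$. Its first coordinate exceeds $-\varphi w$, and hence is at least $2w+1$. Thus $t^*\ge2w+1-g\ge2w$.

Next we show by induction on $j$ that if $s^j$ occurs in $x_t$, then $j\ge\varphi^{t/g}$. This is clear for $t=0$. For $t\ne0$ we have $t=\tau(t')$ with $t'=\varphi^{-2}a+\varphi^{-1}b$, and $j=j_1+j_2$, where $s^{j_1}$ occurs in $x_a$ and $s^{j_2}$ occurs in $x_b$. By induction and convexity,
\[
j\ge\varphi^{a/g}+\varphi^{b/g}\ge\varphi\big(\varphi^{-2}\varphi^{a/g}+\varphi^{-1}\varphi^{b/g}\big)\ge\varphi^{1+t'/g}\ge\varphi^{t/g}.
\]
Finally $w\le\varphi^{k+1}\le2/g$, so $L\ge\varphi^{2w/g}\ge\varphi^{w^2}$.\qed

\subsection{Proof of Lemma \ref{lem:real}}\label{sec:real}

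We reduce the program to equations in one symmetric matrix, encode that matrix by a configuration of points, and place the points in a probability simplex. The constant $C_r$ may increase from line to line.

\medskip
\noindent\emph{One symmetric matrix.} Let $\lambda=(1,\dots,N)^\top$ and $\Lambda=\diag(\lambda)$. For a symmetric $N\times N$ matrix $M$, put
\[
J(M)=(M\one,\ M\lambda,\ \tr M,\ \tr M^2,\dots,\tr M^6).
\]

\begin{proposition}\label{prop:normal}
There are $N\le C_rd$, $R\le C_r$ and an expression
\[
H(M)=\sum_{i=1}^Ra_iA_i^\top M^{e_i}A_i
\]
with $a_i\neq0$, $e_i\in\{1,2\}$, $e_1=2$ and $\sum_{i:e_i=2}a_i^3\ne0$, where each $A_i$ has $N$ rows, rank $N$ and at most $C_rd$ columns. There is also a bi-Lipschitz map $X\mapsto M(X)$ near $0$, with $M(0)=\Lambda$, such that:
\begin{enumerate}
\item[(a)] $J(M(X))=J(\Lambda)$ and $\|H(M(X))-H(M(X'))\|\lesssim\|E(X)-E(X')\|$.
\item[(b)] For $X$ near $0$ and symmetric $M'$ near $\Lambda$, there is $X'$, linear in $M'-\Lambda$, with
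\[
\|M'-M(X')\|+\|E(X')-E(X)\|\lesssim\|H(M')-H(M(X))\|+\|J(M')-J(\Lambda)\|.
\]
\end{enumerate}
\end{proposition}

The proof is in the appendix.

\medskip
\noindent\emph{The configuration.} We use $5R+1$ \emph{blocks}: the block $0$, and blocks $i,i^+,i^-,i_+,i_-$ for each $i\in[R]$. Introduce a vector of variables $\xi=(f,g_0,\dots,g_R,(p_b)_b,q)$. Here $f$ lies in the common domain of the $A_i$, each $g_i$ lies in $\R^N$, there is one scalar $p_b$ for each block, and $q$ is a scalar. Each block $b$ has a linear map $\xi\mapsto Y_b\xi\in\R^N$, and a polynomial $\pi_{b,l}(\mu)$ for each \emph{label} $l\in[R]\cup\{*\}$:
\[
\begin{array}{c|l|l}
b&Y_b\xi-p_b\one&\text{nonzero polynomials}\\\hline
0&g_0+q\lambda&\pi_{b,i}=-2\mu\ \text{ for every }i\in[R]\\
i&g_i&\pi_{b,i}=-2\mu,\quad\pi_{b,*}=-2a_i\mu^{e_i}\\
i^\pm&g_i\pm g_0&\pi_{b,i}=\mu\\
i_\pm&g_i\pm A_if&\pi_{b,*}=a_i\mu^{e_i}
\end{array}
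\]
The table is arranged around the parallelogram identity $S[u+v]+S[u-v]-2S[u]=2S[v]$. It has the following property:
\begin{equation}\label{eq:indep}
\text{for $b\ne b'$, the $2N$ rows of $Y_b$ and $Y_{b'}$ are linearly independent.}
\end{equation}
Indeed, blocks with different indices $i,i'\in\{0,\dots,R\}$ can be given arbitrary values using $g_i$ and $g_{i'}$. For two blocks with the same index $i$, the difference of the maps is onto $\R^N$ and does not involve $g_i$.

For $M$ near $\Lambda$, write $M=Q^\top\diag(\mu_1,\dots,\mu_N)Q$ with $Q$ orthogonal and near $I$. Since $\Lambda$ has simple spectrum, $(Q,\mu)$ is an analytic function of $M$. Let $\A$ be the affine space of points $(z,\ell,y)$ of the following form. The vector $z$ has coordinate sum one. It has one coordinate for each block and $K-2N(5R+1)$ further coordinates. The vector $\ell$ has one coordinate for each label. Finally, $y$ is a linear form in $\xi$.

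The configuration $\bx(M)\in\A^K$ consists of the \emph{paired points}
\begin{equation}\label{eq:points}
\Big(\mathbf e_b,\ \big(\pi_{b,l}(\mu_j)\big)_l,\ \pm(QY_b\xi)_j\Big),\qquad b\text{ a block},\ j\in[N],
\end{equation}
and one \emph{single point} $(\mathbf e_o,0,0)$ for each further coordinate $o$. The single points only bring the total up to $K$. Write $\bx^0=\bx(\Lambda)$. Block $0$ determines $Q$ and $\mu$ linearly, so $M\mapsto\bx(M)$ is bi-Lipschitz near $\Lambda$.

Divide the points into \emph{groups}. A group $G$ is either a single point or the $N$ points with a given block $b$ and sign $\sigma$. In the latter case put $\zeta_G=(z_b+\sigma\,\partial y/\partial p_b)/2$. For its point $k=(b,j,\sigma)$ put $\beta_k=\sigma y(\xi_{b,j})$, where $\xi_{b,j}$ is chosen with $Y_b\xi_{b,j}=\mathbf e_j$. For a single point put $\zeta_G=\beta_k=z_o$. These are affine functions on $\A$, and $\sum_G\zeta_G=1$. On $\bx^0$, the function $\zeta_G$ is the indicator of $G$, and
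\begin{equation}\label{eq:interp}
\psi_k:=\zeta_G\beta_k\quad(k\in G)\qquad\text{satisfies}\qquad\psi_k(x^0_{k'})=\one_{\{k=k'\}}.
\end{equation}
In particular the points of $\bx^0$ are distinct.

\begin{proposition}\label{prop:rigid}
Let $M$ be near $\Lambda$ with $J(M)=J(\Lambda)$.
\begin{enumerate}
\item[(a)] If $M'$ is another such matrix, then $D(\bx(M),\bx(M'))\lesssim\|H(M)-H(M')\|$.
\item[(b)] For every $\bx'\in\A^K$ near $\bx^0$, there is a symmetric $M'$ near $\Lambda$ with
\[
\|\bx'-\bx(M')\|+\|H(M')-H(M)\|+\|J(M')-J(\Lambda)\|\lesssim D(\bx',\bx(M)).
\]
\end{enumerate}
\end{proposition}

This is also proved in the appendix. Together, the two propositions give (i) for the configurations $\bx(M(X))$. They also give (ii), with $\|X'\|<\rho$, for competitors $\bx'$ in a small open neighborhood $\mathcal V$ of $\bx^0$. We choose the vocabulary so as to exclude all other competitors.

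\medskip
\noindent\emph{The vocabulary.} For a large constant $B$, consider the following affine functions on $\A$: all $\zeta_G$; all $\bar\beta_k=\beta_k+B(1-\zeta_G)$ with $k\in G$; and $B$ plus each coordinate function. They are nonnegative on $\bx^0$. Multiply them by a small positive constant and append one minus their sum. This gives an injective affine map $\iota:\A\to\R^V$ with $V\le C_rK$. Its coordinates sum to one and are nonnegative on $\bx^0$.

We claim that if $\iota(x'_k)\ge0$ for all $k$ and $D(\bx',\bx^0)=0$, then $\bx'$ is a permutation of $\bx^0$. By testing, a polynomial of degree at most three that is nonnegative on $\bx'$ and zero on $\bx^0$ is zero on $\bx'$. Apply this to $\zeta_G\zeta_{G'}$ for $G\ne G'$. Each point $x$ of $\bx'$ then has $\zeta_G(x)=1$ for one $G$. Apply it next to
\[
\zeta_G\bar\beta_k\bar\beta_{k'}\quad(k\ne k'\text{ in }G)\qquad\text{and}\qquad\zeta_G\Big(P-\sum_{k\in G}P(x_k^0)\bar\beta_k\Big)^2\quad(P\text{ affine}).
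\]
The first family shows that at most one $\bar\beta_k(x)$ with $k\in G$ is nonzero. The second, with $P=1$, shows that one of them equals $1$. General $P$ then gives $x=x_k^0$. Testing with $\psi_k$ shows that each $x_k^0$ occurs once, which proves the claim.

By compactness there is $\epsilon>0$ such that $\iota(x'_k)\ge-\epsilon$ for all $k$ and $D(\bx',\bx^0)=0$ force a permutation of $\bx'$ into $\mathcal V$. Define
\[
\iota_\epsilon=\frac{\iota+\epsilon\one}{1+V\epsilon},\qquad\bt(X)=\iota_\epsilon\big(\bx(M(X))\big).
\]
For $X$ near $0$ these are distinct positive probability vectors, and (i) holds.

Let $\kappa:\R^V\to\A$ be an affine left inverse of $\iota_\epsilon$, and let $\varrho=\mathrm{id}-\iota_\epsilon\kappa$. For $\bt'\in\Theta$ put $\bx'=\kappa(\bt')$. If $D(\bt',\bt(0))=0$, testing with $\|\varrho\|^2$ gives $\bt'=\iota_\epsilon(\bx')$, so $\bx'\in\mathcal V$ after relabeling. Since $\Theta$ is compact, the same conclusion holds whenever $D(\bt',\bt(0))$ is small enough, and hence under the hypotheses of (ii).

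Now $D(\bx',\bx(M(X)))\lesssim\delta$. The propositions supply $X'$ with
\[
\|\bx'-\bx(M(X'))\|+\|E(X')-E(X)\|\lesssim\delta.
\]
Finally, testing with $(\psi_k\circ\kappa)\varrho$ gives $\|\sum_{k'}\psi_k(x'_{k'})\varrho(\theta'_{k'})\|\lesssim\delta$. By (\ref{eq:interp}), the matrix $(\psi_k(x'_{k'}))$ is near the identity when $\mathcal V$ is small. So $\|\bt'-\iota_\epsilon(\bx')\|\lesssim\delta$, and (ii) follows.\qed

\appendix
\section{Missing proofs}

\subsection{Proof of Proposition \ref{prop:normal}}

Here ``bounded'' means bounded in terms of $r$.

\medskip
\noindent\emph{Step 1: triangularity by four linear equations.} Pad $U$ with zeros to size $2^h\times2^h$, and index rows and columns from zero. Set $U_0=U$. Given $U_j$, of size $2^{h-j}\times2^h$ with $j<h$, cut it into four equal blocks. Let $U_{j+1}$ have the upper left block as its even columns and the lower right block as its odd columns. Consider the property
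\[
(\mathrm P_j):\qquad U_j(a,b)=0\quad\text{whenever }b<2^ja.
\]
For $\varepsilon\in\{0,1\}$, we have $b<2^ja$ exactly when $2b+\varepsilon<2^{j+1}a$. So $(\mathrm P_j)$ holds exactly when the lower left block of $U_j$ vanishes and $(\mathrm P_{j+1})$ holds. Property $(\mathrm P_h)$ is vacuous. Hence $U$ is upper triangular exactly when all the lower left blocks vanish.

Stack $U_0,\dots,U_h$ vertically into one matrix $\mathbf U$, which has fewer than $2^{h+1}$ rows. The column selections are the same at every level, so the conditions read
\[
R_0\mathbf U=U,\quad R_+\mathbf UC_{\rm even}=R_{\rm top}\mathbf UC_{\rm left},\quad R_+\mathbf UC_{\rm odd}=R_{\rm bot}\mathbf UC_{\rm right},\quad R_{\rm bot}\mathbf UC_{\rm left}=0.
\]
Here $R_0$ selects $U_0$, and $R_+$ selects $U_1,\dots,U_h$. The matrices $R_{\rm top},R_{\rm bot}$ select the upper and lower halves of $U_0,\dots,U_{h-1}$, and the $C$'s select columns. The first three equations determine $\mathbf U$ from $U$.

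The step $U'=\triu(U)$ says that $U=U'+U''$, where both $U'$ and the matrix $U''^\top$ shifted down by one row are upper triangular. It is thus equivalent to a bounded linear system of matrix equations with a unique solution for each $U$.

Let $Z$ list the input, all matrices of the program and these auxiliary matrices. Let $X_Z$ and $O(Z)$ be its input and output sublists. The program becomes a system $F(Z)=0$ with boundedly many terms $AUB$ and $UU'$, where $U,U'$ are members of $Z$ or their transposes. For each input it has a unique solution $Z(X)$, polynomial in $X$, with $Z(0)=0$. Each step equates an injective linear function of its new unknowns to a polynomial in earlier ones. Induction over the steps therefore gives, near $0$,
\begin{equation}\label{eq:residual}
\|Z-Z(X_Z)\|\lesssim\|F(Z)\|.
\end{equation}

\noindent\emph{Step 2: a symmetric unknown.} Let $\Sigma(Z)$ be block diagonal, with a block
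\[
\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}\ \text{for each member $U$ of $Z$},\qquad
\begin{pmatrix}0&U&0\\U^\top&0&U'\\0&U'^\top&0\end{pmatrix}\ \text{for each product $UU'$}.
\]
Its size is $N_0\le C_rd$. Each product $UU'$ is a submatrix of $\Sigma(Z)^2$. So $F(Z)$ consists of boundedly many terms $A\Sigma B$ and $A\Sigma^2B$.

Let $N=N_0+20$. For $i\le6$, let $v_i\in\R^N$ equal $(1,-2,1)/\sqrt6$ in positions $3i-2,3i-1,3i$ and zero elsewhere. Let $P$ have $N_0$ orthonormal columns that are supported on the last $N_0+2$ positions and orthogonal to $\one$ and $\lambda$. Put
\[
M(Z,s)=\Lambda+P\Sigma(Z)P^\top+\sum_{i=1}^6s_iv_iv_i^\top.
\]
This matrix agrees with $\Lambda$ on $\one$ and $\lambda$. At $(0,0)$,
\[
\frac{\partial\tr M^j}{\partial s_i}=\frac j6\big((y-1)^{j-1}+4y^{j-1}+(y+1)^{j-1}\big)\Big|_{y=3i-1}.
\]
For $j=1,\dots,6$ these are polynomials of degrees $0,\dots,5$ evaluated at six distinct points, so the Jacobian is invertible. The implicit function theorem gives an analytic $s(Z)$, with $s(0)=0$, that keeps all six traces fixed. Near $(0,0)$ we also have
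\begin{equation}\label{eq:slack}
\|s-s(Z)\|\lesssim\|J(M(Z,s))-J(\Lambda)\|.
\end{equation}
Set $M(X)=M(Z(X),s(Z(X)))$. It is analytic, and $X$ is a linear function of $M(X)-\Lambda$. So it is bi-Lipschitz near $0$.

For any symmetric $M$, let $\Delta=M-\Lambda$. Read off $Z_M$ from the appropriate blocks of $P^\top\Delta P$, and put $s_M=(v_i^\top\Delta v_i)_i$. Let $\widetilde F(M)$ be the expression for $F$ with $\Sigma,\Sigma^2$ replaced by $P^\top\Delta P,P^\top\Delta^2P$. Define
\[
\Gamma(M)=\big(M-M(Z_M,s_M),\ \widetilde F(M),\ O(Z_M)\big).
\]
Then $\Gamma(M(Z,s))=(0,F(Z),O(Z))$, and in particular $\Gamma(M(X))=(0,0,E(X))$. This proves (a) with $\Gamma$ in place of $H$.

For (b), let $\delta=\|\Gamma(M')-\Gamma(M(X))\|+\|J(M')-J(\Lambda)\|$, $Z'=Z_{M'}$ and $X'=X_{Z'}$. The first component of $\Gamma$ gives $M'=M(Z',s_{M'})+O(\delta)$. The others then give $\|F(Z')\|+\|O(Z')-E(X)\|\lesssim\delta$. Now (\ref{eq:residual}) and (\ref{eq:slack}) give (b), again with $\Gamma$ in place of $H$.

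\medskip
\noindent\emph{Step 3: polarization.} Arrange the components of $\Gamma$ in one block diagonal matrix. Up to a constant, it is a bounded sum of terms $ASB$ with $S\in\{M,M^2\}$. Let $f=(f_1,f_2,f_3)$ with $f_3\in\R^N$, and put $u=A^\top f_1$ and $v=Bf_2$. Then
\[
2f_1^\top ASBf_2=S[u+v+f_3]-S[u+f_3]-S[v+f_3]+S[f_3].
\]
Each of the four arguments is a linear map of $f$ onto $\R^N$. Summing over the terms gives an expression $H$ with $H(M)[f]-H(M')[f]=f_1^\top(\Gamma(M)-\Gamma(M'))f_2$. Hence $\|H(M)-H(M')\|\asymp\|\Gamma(M)-\Gamma(M')\|$.

Adding $M^2[f_3]-M^2[f_3]$ lets us assume $e_1=2$. Replacing $(a_1,A_1)$ by $(a_1/t^2,tA_1)$ leaves $H$ unchanged, and a suitable $t>0$ makes $\sum_{e_i=2}a_i^3\ne0$.\qed

\subsection{Proof of Proposition \ref{prop:rigid}}

\noindent\emph{Proof of (a).} Since the coordinates of $z$ sum to one, it suffices to compare moments of degree exactly three. The single points are fixed. For the points (\ref{eq:points}), moments of odd degree in $y$ vanish. Those not involving $y$ are affine combinations of $\tr M,\dots,\tr M^6$, which are fixed. The remaining moments are
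\begin{equation}\label{eq:even}
\sum z_b\,y(\xi)^2=2\|Y_b\xi\|^2,\qquad\sum\ell_l\,y(\xi)^2=2\sum_b\pi_{b,l}(M)[Y_b\xi].
\end{equation}
The first does not depend on $M$. The difference $M-M'$ annihilates $\one$ and $\lambda$. As $M\one=M'\one=\lambda$, the difference $M^2-M'^2$ annihilates $\one$. So the variables $p_b$ and $q$ drop out of the change in the second moment of (\ref{eq:even}). By the parallelogram identity, that change is zero for $l\in[R]$ and equals $4(H(M)-H(M'))[f]$ for $l=*$.

\medskip
\noindent\emph{Proof of (b).} Let $\delta=D(\bx',\bx(M))$, and write $\approx$ for equality up to $O(\delta)$. The symbol $o(1)$ denotes a quantity that is small when $\bx'$ and $M$ are close to $\bx^0$ and $\Lambda$. We may move $\bx'$ by $O(\delta)$ at any stage.

\medskip
\noindent\emph{Step 1: the single points stay fixed.} Let $\eta$ be the largest of the displacements of the single points and of the values $|z_o|$ at paired points, over all further coordinates $o$. If the single point $o$ is displaced by $v$, testing with $z_o^2$ times each coordinate gives
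\[
v+2v_o(\mathbf e_o,0,0)=O(\delta+\eta^2),
\]
where $v_o$ is the $z_o$-coordinate of $v$. Thus $\|v\|\lesssim\delta+\eta^2$. For a paired point $k$, both factors of $\psi_k$ vanish at the single points of $\bx^0$. Testing with $z_o\psi_k$ therefore gives $|z_o(x'_k)|\lesssim\delta+o(1)\eta$. Hence $\eta\approx0$, and we discard the single points and their coordinates.

From now on $k=(b,j)$ indexes pairs, and we write $k\in b$. The two points of pair $k$ in $\bx'$ can be written uniquely as
\[
(c_k\pm w_k,\ u_k\pm y_k),
\]
where the first component collects $z$ and $\ell$. At $\bx^0$ we have $u_k=0$ and $w_k=0$. We denote the other components there by $c_k^0$ and $y_k^0=(Y_b\xi)_j$. Note that $\partial y_k^0/\partial p_b=\one_{\{k\in b\}}$.

\medskip
\noindent\emph{Step 2: $u\approx0$.} The moments cubic in $y$ give $\sum_ku_k(3y_k^2+u_k^2)\approx0$ as a polynomial in $\xi$. It is enough to show that the linear map $u\mapsto\sum_ku_k(y_k^0)^2$ is injective. Suppose that this sum is zero, and let $u_{k,b}=\partial u_k/\partial p_b$. Differentiating in $p_b$ and $p_{b'}$, with $b\ne b'$, gives
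\[
\sum_{k\in b'}u_{k,b}\,y_k^0+\sum_{k\in b}u_{k,b'}\,y_k^0=0.
\]
By (\ref{eq:indep}), $u_{k,b}=0$ for $k\notin b$. Differentiating only in $p_b$ now gives
\[
\sum_{k\in b}\big(u_{k,b}(y_k^0)^2+2u_ky_k^0\big)=0.
\]
Differentiating this along a vector in $\ker Y_b$ shows that each $u_k$ with $k\in b$ vanishes on $\ker Y_b$. So $u_k$ is a combination of the rows of $Y_b$, and $\sum_{k\in b}u_k(y_k^0)^2=P_b(Y_b\xi)$. Here $P_b(v)=\sum_{j,j'}U^b_{jj'}v_{j'}v_j^2$, where $U^b$ is the matrix of these combinations.

Set all $p_b$ and $q$ to zero in $\sum_bP_b(Y_b\xi)=0$. Since $A_i$ is onto, the terms of bidegrees $(2,1)$ and $(1,2)$ in $(g_i,f)$ give $P_{i_+}=P_{i_-}$ and $P_{i_+}=-P_{i_-}$. So both vanish. The same argument in $(g_i,g_0)$ gives $P_{i^\pm}=0$. The remaining cubics involve disjoint variables, so they vanish too. The monomials $v_{j'}v_j^2$ are distinct, and hence $u=0$.

\medskip
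\noindent\emph{Step 3: $w\approx0$.} The moments linear in $y$ now give
\[
\sum_k(c_k\otimes w_k+w_k\otimes c_k)\otimes y_k\approx0.
\]
Again it suffices to check that this is injective in $w$ at $(c^0,y^0)$. For $w$ in the kernel, the component $(z_b,z_{b'})$ reads
\[
\sum_{k\in b}z_{b'}(w_k)\,y_k^0+\sum_{k\in b'}z_b(w_k)\,y_k^0=0.
\]
By (\ref{eq:indep}), and allowing $b=b'$, all $z$-coordinates of $w$ vanish. The component $(z_b,\ell_l)$ then reads $\sum_{k\in b}\ell_l(w_k)y_k^0=0$. So $w=0$.

\medskip
\noindent\emph{Step 4: each block is rotated.} Let $z_{k,b}=z_b(c_k)$ and $y_{k,b}=\partial y_k/\partial p_b$. By (\ref{eq:even}),
\begin{equation}\label{eq:cov}
\sum_kz_{k,b}\,y_k(\xi)^2\approx\|Y_b\xi\|^2.
\end{equation}
Let $\eta$ now be the maximum of $|z_{k,b}|$ and $|y_{k,b}|$ over all $b$ and $k\notin b$. Differentiating (\ref{eq:cov}) in $p_{b'}$, with $b'\ne b$, gives
\[
\Big\|\sum_{k\in b}y_{k,b'}\,y_k^0+\sum_{k\in b'}z_{k,b}\,y_k^0\Big\|\lesssim\delta+o(1)\eta.
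\]
So $\eta\approx0$ by (\ref{eq:indep}). Since $\sum_bz_{k,b}=1$, we get $z_{k,b}\approx\one_{\{k\in b\}}$.

Let $Y'_b$ have rows $y_k$, $k\in b$. Then (\ref{eq:cov}) says $Y_b'^\top Y'_b\approx Y_b^\top Y_b$. For a right inverse $Y_b^+$ of $Y_b$, the matrix $\widetilde Q=Y'_bY_b^+$ is near $I$ and satisfies $\widetilde Q^\top\widetilde Q\approx I$ and $\widetilde Q^\top Y'_b\approx Y_b$. Its orthogonal polar factor $Q_b$ is therefore near $I$ and satisfies $Y'_b\approx Q_bY_b$.

\medskip
\noindent\emph{Step 5: all blocks encode one matrix.} Define
\[
M_{b,l}=Q_b^\top\diag\big(\ell_l(c_k):k\in b\big)Q_b,\qquad\Delta_{b,l}=M_{b,l}-\pi_{b,l}(M).
\]
By (\ref{eq:even}), for each label $l$,
\begin{equation}\label{eq:label}
\sum_b\Delta_{b,l}[Y_b\xi]\approx0.
\end{equation}
Differentiating in $p_b$ and in $q$ gives $\Delta_{b,l}\one\approx0$ and $\Delta_{0,l}\lambda\approx0$. The entries of $Q_b\one$ are near $1$, so
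\begin{equation}\label{eq:cyclic}
\text{if $Q_bSQ_b^\top$ is diagonal and $S\one\approx0$, then $S\approx0$.}
\end{equation}
Put $M'=-\frac12M_{0,1}$, which is near $\Lambda$. Then $M'\one\approx\lambda$ and $M'\lambda\approx M\lambda$, and hence $M'^2\one\approx M^2\one$. We claim that
\begin{equation}\label{eq:common}
M_{b,l}\approx\pi_{b,l}(M')\qquad\text{for all $b$ and $l$}.
\end{equation}

If $\pi_{b,l}=0$, apply (\ref{eq:cyclic}) to $M_{b,l}$. If $b=0$ and $l=i$, apply it to $M_{0,i}-M_{0,1}$. With all $p_b$ and $q$ set to zero, (\ref{eq:label}) for $l=i$ becomes
\[
\Delta_{0,i}[g_0]+\Delta_{i,i}[g_i]+\Delta_{i^+,i}[g_i+g_0]+\Delta_{i^-,i}[g_i-g_0]\approx0.
\]
Comparing coefficients gives $\Delta_{i^\pm,i}\approx-\frac12\Delta_{i,i}\approx-\frac12\Delta_{0,i}\approx M'-M$. This settles $l\in[R]$.

For $l=*$ and $b=i$, apply (\ref{eq:cyclic}) to $M_{i,*}-\pi_{i,*}(-\frac12M_{i,i})$, which approximately annihilates $\one$. Finally, (\ref{eq:label}) for $l=*$ becomes
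\[
\sum_i\big(\Delta_{i,*}[g_i]+\Delta_{i_+,*}[g_i+A_if]+\Delta_{i_-,*}[g_i-A_if]\big)\approx0.
\]
Since $A_i$ is onto, the terms involving $g_i$ give $\Delta_{i_\pm,*}\approx-\frac12\Delta_{i,*}\approx a_i(M'^{e_i}-M^{e_i})$. This completes (\ref{eq:common}). The terms quadratic in $f$ give $H(M')\approx H(M)$.

Every block has a label $l$ for which $\pi_{b,l}(\Lambda)$ has simple spectrum. Near such a matrix the eigenvectors are Lipschitz functions. So (\ref{eq:common}) shows that each $Q_b$ is within $O(\delta)$ of the eigenvector matrix of $M'$. The labels then agree as well, and $\bx'\approx\bx(M')$.

\medskip
\noindent\emph{Step 6: the traces.} We now have $D(\bx(M'),\bx(M))\approx0$. Block $1$ is the only block that carries both labels $1$ and $*$, and $e_1=2$. Testing with
\[
z_1\ell_1,\qquad z_1\ell_*,\qquad z_1\ell_1\ell_*,\qquad z_1\ell_*^2,\qquad\ell_1\ell_*^2
\]
gives $\tr M'^j\approx\tr M^j$ for $j\le5$. The sum of $\ell_*^3$ over $\bx(M)$ is $-12\sum_ia_i^3\tr M^{3e_i}$. As $\sum_{e_i=2}a_i^3\ne0$, this gives the case $j=6$. Hence $J(M')\approx J(\Lambda)$.\qed

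\end{document}
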